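# The Cost of Additional Roots in Two-Capacitated Spanning Tree Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

A spanning tree of a graph with $k$ root vertices is two-capacitated if its edges between non-root vertices form a matching. Hall and Magnanti proved that for $k=1$ the convex hull of these trees is the intersection of a spanning tree polytope and a matching polytope. We measure how far their theorem fails for $k\ge2$. When the non-root vertices induce $K_{n,n}$ and the roots are adjacent to all vertices, the convex hull has linear extension complexity $\Theta(n^{k+1})$ for every fixed $k$, although the intersection has a formulation of size $O(n^2)$. On a complete graph with at least two roots and $n$ other vertices, turning the intersection into the convex hull takes $2^{\Omega(n)}$ further inequalities, even if new variables are allowed. Our main lemma also determines the extension complexity of the bipartite exact matching polytope with any fixed number $h\ge1$ of red edges: it is $\Theta(n^{h+2})$.

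## 1 Introduction

The *Multi-Root 2-Capacitated Spanning Tree Problem* is defined on an undirected graph $G=(V,E)$ with edge costs and $k$ distinguished vertices, called roots. We seek a cheapest spanning tree that falls into components of one or two vertices when the roots are deleted. Equivalently, the tree must induce a matching on the non-root vertices. A *2-capacitated forest* is defined in the same way, without the requirement of connectivity.

For a single root, Hall and Magnanti [9] showed that the feasible trees are described exactly by Edmonds' spanning tree constraints [7] together with his matching constraints [6]. They proved the same for forests. Their paper ends with the forest problem for an arbitrary set of roots, and reports a result of Gamble and Pulleyblank that it is NP-hard.

NP-hardness says nothing about a fixed number of roots. For fixed $k$ the problem reduces to polynomially many matching problems, as we show in Section 3. One might therefore hope that the intersection theorem survives after a modest correction. We prove that it does not, in two settings.

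In the first setting the non-root vertices induce a complete bipartite graph $K_{n,n}$, so the matching constraints are themselves compact. With one root, the intersection theorem yields a linear program of size $O(n^2)$. With $k$ roots, one can guess $k-1$ vertices through which the roots are linked, which gives size $O(n^{k+1})$ for fixed $k$. Our main result is that this enumeration is optimal up to a factor depending only on $k$. Each additional root multiplies the size of the smallest linear formulation by a factor of order $n$.

The second setting is the complete graph, as in [9]. The matching constraints then have no compact formulation [14], so we grant them, and the tree constraints, free of charge. This way of counting is due to Avis and Tiwary [1]. With one root nothing has to be added. With two roots, we show that every sufficient addition has exponential size.

The closest earlier lower bound is that of Jia, Svensson and Yuan [10], for bipartite perfect matchings with exactly $h$ red edges. Adapting the method of Rothvoss [14], they proved a bound of $2^{\Omega(n)}$ when $h$ and $n-h$ are both proportional to $n$. For $h\le n/2$ this gives $2^{\Omega(h)}$, which for fixed $h$ does not improve on the dimension bound $\Omega(n^2)$. We use their valid inequalities and obtain the exact order $n^{h+2}$. Nägele, Nöbel and Zenklusen [12] have since shown that the related polytope with an odd number of red edges has complicated facets. Gajarský, Hliněný and Tiwary [8] excluded formulations of size $f(k)n^{O(1)}$ for independent sets of size $k$, without determining the exponent. A recent preprint [13] gives a near-cubic lower bound for the ordinary spanning tree polytope. It does not account for our bound, since in our graphs the intersection has a quadratic formulation for fixed $k$.

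Several tools in our proof come from elsewhere. Comparing entries of a slack matrix that have one, three and many violated edges is Rothvoss's idea. Treating the index of a rank-one term as a random variable follows Braverman and Moitra [5] and Braun and Pokutta [4]. The direct-sum argument with Hellinger distance is that of Bar-Yossef, Jayram, Kumar and Sivakumar [3]. Our contribution is to show that a typical rank-one term must locate $h+2$ separate objects, and to add up the information this requires without loss in the exponent.

## 2 The Multi-Root Polytope

Let the roots be the vertices $1,\dots,k$, and let $\overline V$ be the set of the other vertices. We write $E(S)$ for the set of edges inside $S$, and $x(F)=\sum_{e\in F}x_e$. For $S\subseteq\overline V$, let $\overline\delta(S)$ be the set of edges between $S$ and $\overline V\setminus S$.

Let $P$ and $P^*$ be the convex hulls of the incidence vectors of the 2-capacitated spanning trees and forests, respectively. Thus $P$ is a face of $P^*$. Let $Q$ be the intersection of the tree and matching polytopes:

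$$x(E)=|V|-1,\tag{1}$$

$$x(E(S))\le |S|-1,\qquad \emptyset\ne S\subseteq V,\tag{2}$$

$$x(\overline\delta(v))\le1,\qquad v\in\overline V,\tag{3}$$

$$x(E(S))\le(|S|-1)/2,\qquad S\subseteq\overline V,\ |S|\text{ odd},\tag{4}$$

$$x\ge0.\tag{5}$$

The *extension complexity* $\operatorname{xc}$ of a polyhedron is the least number of inequalities in a linear system whose solution set maps affinely onto it. Equations are not counted.

Let $G_{k,n}$ have $k$ roots and non-root set $A\cup B$, where $|A|=|B|=n$. It contains all edges except those inside $A$ or inside $B$. Denote its three polytopes by $P_{k,n}$, $P^*_{k,n}$ and $Q_{k,n}$.

**Theorem 1** *There are absolute constants $c,C>0$ such that, for all $1\le k\le n$,*

$$\left(\frac{cn}{k}\right)^{k+1}\le\operatorname{xc}(P_{k,n})\le\operatorname{xc}(P^*_{k,n})\le(Ck)^{3k}\,n^{k+1}.$$

*In particular, both polytopes have extension complexity $\Theta(n^{k+1})$ for every fixed $k$.*

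For comparison, $\operatorname{xc}(Q_{k,n})=O(kn^2)$. Indeed, (4) is redundant in a bipartite graph, and (2) follows from (3) when $S$ contains no root. For each root $j$, require that the weight of every edge can be divided between its ends so that $j$ receives nothing and every other vertex receives at most 1. By the max-flow min-cut theorem, this is possible exactly when $x(E(S))\le|S\setminus\{j\}|$ for all $S$. These inequalities follow from (2), and they include (2) for all $S\ni j$. Each root thus needs $O(n^2)$ inequalities. This is Martin's formulation [11], used only at the roots.

A small example shows what the second root changes. Take a path $u_1v_1ww'u_2v_2$ of non-root vertices. Give weight $1/2$ to its five edges and to $1w$, and weight 1 to $1u_1,1u_2,2v_1,2v_2$. This point is the average of two spanning trees: add $\{u_1v_1,v_1w,ww'\}$ or $\{u_2v_2,w'u_2,1w\}$ to the four edges of weight 1. On the path it is the average of two matchings, so it lies in $Q$.

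A tree containing the four edges of weight 1 cannot contain both $u_1v_1$ and $u_2v_2$. If it is 2-capacitated, it therefore has at most two edges of the path. Our point has weight $5/2$ there, so it is not in $P$. In effect, additional roots let the tree constraints count the matching edges of a prescribed class.

We use three standard facts. First, extension complexity does not increase under affine sections or affine maps. Second, for polytopes $P_j$ we have $\operatorname{xc}(\operatorname{conv}\bigcup_jP_j)\le\sum_j(\operatorname{xc}(P_j)+1)$ [2]. Third, take finitely many affine functions that are nonnegative on a polytope of extension complexity $r$, and finitely many points of that polytope. The matrix of their values is a sum of $r+1$ nonnegative matrices of rank at most one [15].

## 3 Proof of Theorem 1

We begin with the upper bound. Deleting the roots from a 2-capacitated forest leaves *pieces* of one or two vertices. Suppose that $j$ pieces have at least two edges to roots. Contracting them gives a forest on $k+j$ vertices with at least $2j$ edges, so $j\le k-1$.

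A *skeleton* consists of a set $S\subseteq\overline V$ with $|S|\le k-1$, a subset $S'\subseteq S$, and a forest. The vertices of the forest are the roots, the members of $S$, and a placeholder $v^*$ for each $v\in S'$. Its edges between non-roots are exactly the edges $vv^*$. There are at most $(3n)^{k-1}2^k(3k)^{3k}$ skeletons.

To complete a skeleton, choose a matching on $\overline V$ that avoids $S\setminus S'$ and matches every vertex of $S'$ outside $S$. Identify $v^*$ with the mate of $v$, and give each piece disjoint from $S$ at most one edge to a root. The result is a 2-capacitated forest. Every 2-capacitated forest arises in this way: let $S$ contain one vertex from each piece with two or more root edges.

The completions of one skeleton correspond to the matchings that cover $S'$ in the following multigraph.

- Keep the edges between $S'$ and $\overline V\setminus S$.
- Replace each edge inside $\overline V\setminus S$ by $2k+1$ parallel edges, one for each choice of at most one root edge.
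- Join each vertex of $\overline V\setminus S$ to a new private neighbor by $k$ parallel edges, one for each root.

The incidence vector of the forest is an affine function of that of the matching. For $G_{k,n}$ the multigraph is bipartite, so its matching polytope needs only $O(kn^2)$ inequalities. Taking the union over all skeletons proves the upper bound. In an arbitrary graph, the same construction gives a polynomial algorithm for fixed $k$.

For the lower bound we pass to colored matchings. An *$h$-red matching* $M$ is a perfect matching between two $n$-sets $A$ and $B$, with $h$ edges colored red and the rest blue. A *labeling* is a vector $y\in\{0,1\}^{A\cup B}$ with

$$y(A)-y(B)=1-h.$$

The *kind* of an edge $uv$, with $u\in A$ and $v\in B$, is the word $y_uy_v$. A *defect* is a red edge of kind 00 or 11, or a blue edge of kind 01 or 10. The number of edges of kind 01 or 10 has the parity of $1-h$, so it cannot equal $h$. Hence

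$$s(y,M)=(\text{number of defects})-1$$

is nonnegative. After the labels on one side are complemented, these are the inequalities of [10].

**Lemma 1** *Let $1\le h\le n$ and $r\ge1$. Suppose that nonnegative functions $f_i,g_i$ satisfy*

$$s(y,M)=\sum_{i=1}^Nf_i(y)g_i(M),\qquad f_i(y)g_i(M)\le\frac rN\,s(y,M)\tag{6}$$

*for all labelings $y$, all $h$-red matchings $M$ and all $i$. Then $r\ge(c_0n/h)^{h+2}$, where $c_0>0$ is an absolute constant.*

The second condition in (6) is automatic when $r=N$. Allowing $N>r$ lets us average over symmetries.

We first deduce Theorem 1 from the lemma. For $k=1$, the polytope projects onto the matching polytope of $K_{n,n}$, whose dimension is $n^2$. So let $k\ge2$, $h=k-1$ and $n'=\lfloor n/3\rfloor$. We may assume $n'\ge h$, since otherwise the bound is trivial for $c\le1/3$.

Choose $A'\subseteq A$ and $B'\subseteq B$ of size $n'$. Divide $B'$ into classes $B_2,\dots,B_k$, each of size at least $n'/(2h)$. Call an $h$-red matching between $A'$ and $B'$ *rainbow* if one red edge ends in each class.

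For each $w\in A'\cup B'$, reserve two further vertices: $w'$ on the opposite side and $w''$ on the same side. Consider the face of $P_{k,n}$ given by the following conditions.

- The edges $1u''$ for $u\in A'$ and $jv''$ for $v\in B_j$ are present. Every leftover non-root vertex is joined to root 1.
- The only other edges allowed are $uv$ and $u''v''$ for $u\in A'$, $v\in B'$, and $ww'$, $w'w''$, $1w$ for $w\in A'\cup B'$.
- Inequality (3) is tight at every $w$, $w'$ and $w''$.

In a tree of this face, $w'$ is matched to exactly one of $w$ and $w''$. If we read $uv$ as a blue edge and $u''v''$ as a red copy of it, we obtain a perfect matching between $A'$ and $B'$. A root $j\ge2$ can reach root 1 only through a red edge ending in $B_j$, and two such edges would close a cycle. The matching is therefore rainbow.

Conversely, every rainbow matching extends to a tree of the face, by adding $1w$ for each piece $ww'$ and $1u$ for each blue piece $uv$. Thus the face projects onto the convex hull of the rainbow matchings.

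Put $r_0=\operatorname{xc}(P_{k,n})+1$. It follows that $s(y,M)=\sum_{i\le r_0}f_i(y)g_i(M)$ for all rainbow $M$, with $f_i,g_i\ge0$. Set $g_i(M)=0$ for all other $M$. For any $M$, the fraction of permutations $\sigma$ of $B'$ that make $\sigma M$ rainbow is

$$\gamma=\prod_j|B_j|\Big/\binom{n'}h\ge(2e)^{-h}.$$

Since $s(\sigma y,\sigma M)=s(y,M)$, we have, for all $y$ and $M$,

$$s(y,M)=\frac1{\gamma\,n'!}\sum_\sigma\sum_{i\le r_0}f_i(\sigma y)g_i(\sigma M).$$

This is (6) with $N=r_0\,n'!$ and $r=r_0/\gamma$. Lemma 1 gives $r_0\ge(2e)^{-h}(c_0n'/h)^{k+1}$, which implies the lower bound of Theorem 1. It remains to prove the lemma.

### Proof of Lemma 1

Logarithms are natural, and all implied constants are absolute. We may assume that $n/h$ exceeds a large constant, by choosing $c_0$ small. We may also assume $n\equiv h+3\pmod4$, because fixing up to three blue edges of kind 00 preserves (6). Put $t=n/h$. Our goal is

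$$\log r\ge(h+2)\log t-O(h),$$

so we may assume $\log r\le3h\log t$.

The plan is to draw a random pair $(y,M)$ with three defects, and then a random term of (6). The term tolerates almost every small change of the labels (Claim 2). It tolerates almost none at $h+2$ special places (Claim 3). It must therefore carry enough information to locate all of those places.

**The experiment.** Take positions $1,\dots,n$ on each side. Let $\ell\le n/2$ with $\ell\equiv n\pmod4$. A *pattern* $\pi=(a,b)$ of length $\ell$ consists of a labeling $a$ and an $h$-red matching $b$ on the first $\ell$ positions of each side. It is *standard* if all red edges have kind 01 and there are exactly three defects. Two of the defects then have kind 10 and one has kind 01. Blue edges that are not defects are called *plain*.

Split the remaining positions into consecutive *blocks* with four positions on each side. Do the following independently in each block.

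1. Choose a uniformly random blue perfect matching.
2. Give each of its edges an independent uniform *type* in $\{0,1,*\}$.
3. Label both ends of an edge with its type, or with one common fair bit if the type is $*$.

The labels and the matching form the *filling* of the block. Its *view* consists of the edges of type $*$ and the labels of the positions they do not cover.

Finally, map the positions to $A$ and $B$ by two independent uniform bijections. This produces a pair $(y,M)$ with $s(y,M)=s(a,b)$. Let $\omega$ consist of the bijections and all the views.

Given $\omega$, the fillings are independent, and within each filling the labels are independent of the matching. So $y$ and $M$ are independent given $\omega$. Define the following functions of $\omega$:

$$\alpha_i(a)=\mathbb E[f_i(y)\mid\omega],\qquad\beta_i(b)=\mathbb E[g_i(M)\mid\omega],\qquad p_i(a,b)=\alpha_i(a)\beta_i(b).$$

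For every $\omega$ and every pattern,

$$\sum_ip_i(a,b)=s(a,b).\tag{7}$$

If $\pi$ is standard, we complete the *experiment of $\pi$* by drawing an index $\rho$, equal to $i$ with probability $f_i(y)g_i(M)/2$. Then $\Pr[\rho=i\mid\omega]=p_i(\pi)/2$. The entropy of $\rho$ is at most $\log N$. By (6), its entropy given $(\omega,y,M)$ is at least $\log(N/r)$. Writing $J(\pi)=I(\rho;y,M\mid\omega)$, the chain rule for mutual information gives

$$I(\rho;\omega)+J(\pi)\le\log r.\tag{8}$$

For patterns of equal length, define

$$d(\pi,\pi')^2=\mathbb E_\omega\sum_i\left(\sqrt{p_i(\pi)}-\sqrt{p_i(\pi')}\right)^2.$$

This distance obeys the triangle inequality. Because the bijections are uniform, it is unchanged when the positions of both patterns are permuted in the same way. Since $(1-2^{-1/2})^2>1/12$, the experiment of a standard pattern $\pi$ satisfies

$$\Pr\left[p_\rho(\pi')\le\tfrac12p_\rho(\pi)\right]\le6\,d(\pi,\pi')^2.\tag{9}$$

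**Claim 1** *(a) If $\pi'$ and $\pi''$ are each obtained by appending one filling to a standard pattern $\pi$, then $d(\pi',\pi'')^2=O(J(\pi)/n)$.*

*(b) Suppose that two standard patterns $\pi',\pi''$ have $L\ge4$ plain edges each, the same red edges, and the same defects with the same labels. Then $d(\pi',\pi'')^2=O(L^2\log r/n)$.*

**Proof** The experiment of $\pi$ has at least $n/8$ blocks. Their fillings $Z_1,Z_2,\dots$ are independent given $\omega$, so $\sum_jI(\rho;Z_j\mid\omega)\le J(\pi)$. The terms are equal by symmetry, and hence $I(\rho;Z_1\mid\omega)\le8J(\pi)/n$.

This mutual information is the expected relative entropy of the law of $\rho$ given $(\omega,Z_1)$ with respect to its law given $\omega$. When $Z_1$ is the filling appended in $\pi'$, the former law is $p(\pi')/2$. The same holds for $\pi''$.

Suppose first that the two fillings are compatible with a common view. Each occurs together with that view with probability bounded below by an absolute constant, independently of the rest of $\omega$. On these two events, $p(\pi')/2$ and $p(\pi'')/2$ are compared with the same law. The bound $D(\mu\|\nu)\ge\sum_i(\sqrt{\mu_i}-\sqrt{\nu_i})^2$ and the triangle inequality now give (a) for this pair.

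Two fillings with the same matching share a view, in which all types are $*$. Two fillings with all labels zero share the view in which all types are 0. Any two fillings are linked by three such steps, which proves (a).

For (b), set the labels of the plain edges to zero one edge at a time. Then transform one matching into the other by exchanging mates between two plain edges at a time. Finally, set the required labels. There are at most $3L$ steps, each confined to the ends of four plain edges. After those eight positions are permuted to the end, (a) and (8) bound the distance covered in each step by $O(\sqrt{\log r/n})$. Q.E.D.

**Frozen quads.** The *trace* $T$ consists of the set of edges of type $*$, as pairs of vertices of $A\cup B$, and the labels of all vertices not covered by them. It does not record positions or blocks. Let $F_i(T)$ be the average of $f_i$ over the labelings that agree with the recorded labels and are constant on each recorded edge. Then $\alpha_i(a)=F_i(T)$.

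A *quad* is a tuple $q\in A\times B\times A\times B$ of uncovered vertices with labels $0,0,1,1$, in this order. Complementing these four labels preserves $y(A)-y(B)$ and gives a trace $T^q$. The quad is *frozen* if $F_\rho(T^q)=0$, and *free* otherwise. This property depends only on $q$, $T$ and $\rho$. If $q$ lies within the pattern, then $F_i(T^q)=\alpha_i(a^q)$, where $a^q$ is $a$ with the four labels complemented.

Fix a standard pattern $\pi_0$ of length $h+3$. Call its experiment the *basic experiment*, and put $J=J(\pi_0)$. Number the plain edges of $M$ as $e_1,e_2,\dots$ according to the positions of their ends in $A$. Whatever matchings are drawn in the blocks, the pattern edges followed by $e_1,e_2,\dots$ form a uniformly random ordered perfect matching. The types of the $e_j$ are independent. This has two consequences.

- **(S1)** Given $T,y,M,\rho$ and the pattern edges, the order of the plain edges is uniformly random.
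- **(S2)** Condition on types in $\{0,1\}$ for $e_1,\dots,e_L$, where $4\mid L$. Then $T$, $\rho$, the pattern edges and $e_1,\dots,e_L$ have the same joint law as in the experiment of any standard pattern whose $L$ plain edges carry those labels.

**Claim 2** *Let $\varphi n^4$ be the number of frozen quads in the basic experiment. Then $\mathbb E\varphi=O((J+h)/n)$.*

**Proof** The number $\mathbb E\varphi$ is the probability that an independent uniform tuple $q\in A\times B\times A\times B$ is a frozen quad. Except with probability $O(h/n)$, its vertices lie on four distinct plain edges. In that case (S1) lets us take its $j$th vertex to be the appropriate end of $e_j$.

This tuple is a quad only if $e_1,\dots,e_4$ have types $0,0,1,1$. Under that condition, (S2) puts us in the experiment of a pattern $\pi'$ obtained by appending one filling to $\pi_0$. After $q$ is complemented, this block still has two zeros and two ones on each side. The new labels therefore belong to some other filling, which gives a pattern $\pi''$. If $q$ is frozen, then $p_\rho(\pi'')=0$. By (9) and Claim 1(a), this has probability $O(J/n)$. Q.E.D.

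A standard pattern has $h+2$ *anchors*: its $h$ red edges, and the two ends of its defect of kind 01. Every anchor vertex in $A$ has label 0, and every anchor vertex in $B$ has label 1. A *completion* of an anchor is a tuple in $A\times B\times A\times B$ that has the anchor's vertex in $A$, if any, in the first place, and its vertex in $B$, if any, in the fourth place.

**Claim 3** *In the basic experiment, a uniformly random completion of any given anchor is a free quad with probability $O(1/\log t)$.*

**Proof** Put $K=\lceil\log t\rceil$ and $L=4K$. We first move to a pattern with $L$ plain edges.

As in Claim 2, at a cost of $O(h/n)$ we may take the $j$th vertex of the completion $q$ from $e_j$ whenever the anchor does not supply it. We may then condition on the edges so used having the types that make $q$ a quad. This can only increase the probability in question.

Now prescribe the remaining types among $e_1,\dots,e_L$, one at a time, so that the whole sequence reads $0,0,1,1,0,\dots,0$. At each step there are $m\ge n/2$ plain edges with unprescribed types, and they are exchangeable given $(T,\rho,q)$. The number $X$ of them that have the desired type is determined by $T$ and is binomial with parameters $m$ and $1/3$. The step multiplies the law of $(T,\rho,q)$ by the density $3X/m$. It thus changes this law by at most $\mathbb E|3X/m-1|=O(n^{-1/2})$ in total variation.

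The total error is $O(h/n+L/\sqrt n)=O(1/\log t)$, since $n\ge t$. By (S2), it suffices to consider a standard pattern whose plain edges are four *helpers*, labeled $0,0,1,1$, and $L-4$ edges labeled 0. Let $\theta$ be the probability that the anchor, completed from the helpers, is a free quad. We must show that $\theta=O(1/K)$.

Define a pattern $(a^*,b^*)$ of the same length. Besides $h$ red edges of kind 01 and the four helpers, it has the following $4K-1$ blue defects:

- edges $\xi_j$ and $\eta_j$ of kind 10, for $j\in\mathbb Z_K$;
- edges $\zeta_j$ of kind 01, for $j\in\mathbb Z_K$;
- $K-1$ further edges of kind 01.

Consider the $K^2$ triples $H=\{\xi_j,\eta_{j'},\zeta_{j+j'}\}$. Any two of them share at most one edge.

Obtain $a_H$ from $a^*$ by setting the labels of all defects outside $H$ to zero. Obtain $b_H$ from $b^*$ by rematching the ends of those defects so that they become plain under $a^*$. This is possible because there are $2K-2$ of each kind. The pattern $(a_H,b_H)$ is of the form that defines $\theta$. Let $q_H$ be its quad, formed from the given anchor and the helpers.

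Let $H\ne H'$ be two triples. Put $a=a_H^{q_H}$ if they share their edge $\zeta$, and $a=a_H$ otherwise. We construct a matching $b_{H,H'}$ that contains the red edges and $H'$ and satisfies $s(a,b_{H,H'})=0$.

The *excess* of a set of positions is its label sum on the $A$ side minus its label sum on the $B$ side. The total excess is $1-h$. Under $a$, no red edge is a defect, and the edges of $H'\setminus H$ have kind 00. There are four cases.

| Case | Excess of red edges | Excess of $H'$ | Defects in $H'$ | Excess of the rest |
|---|---|---|---|---|
| No shared edge | $-h$ | $0$ | $0$ | $1$ |
| Shared $\xi$ or $\eta$ | $-h$ | $1$ | $1$ | $0$ |
| Shared $\zeta$, anchor is an end of $\zeta$ | $-h$ | $0$ | $0$ | $1$ |
| Shared $\zeta$, anchor is a red edge | $2-h$ | $-1$ | $1$ | $0$ |

The remaining positions can be matched in blue with a number of defects equal to their excess. In each case this gives exactly one defect in all. By (7), for every $\omega$ and $i$,

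$$\alpha_i(a_H)\,\alpha_i(a_H^{q_H})\,\beta_i(b_{H,H'})=0.\tag{10}$$

Let $a_H^0$ be $a_H$ with the labels of the helpers also set to zero. The $K^2+1$ patterns

$$(a_H,b^*),\qquad(a^*,b_H),\qquad(a_H^0,b_{H',H})\quad(H'\ne H)$$

are standard, and have the same red edges and labeled defects as $(a_H,b_H)$. Call $H$ *stable* for $(\omega,i)$ if $p_i(\pi)>\frac12p_i(a_H,b_H)$ for each pattern $\pi$ in this list. By (9) and Claim 1(b), in the experiment of $(a_H,b_H)$,

$$\Pr[H\text{ is not stable for }(\omega,\rho)]=O(K^4\log r/n)=O(K^5/t)=O(1/K).\tag{11}$$

Call $H$ *good* for $(\omega,i)$ if it is stable and $\alpha_i(a_H^{q_H})>0$. If two triples $H$ and $H'$ were both good, all three factors in (10) would be positive. So at most one triple is good. A good triple satisfies

$$p_i(a^*,b^*)=\frac{p_i(a_H,b^*)\,p_i(a^*,b_H)}{p_i(a_H,b_H)}\ge\frac14\,p_i(a_H,b_H).$$

Write $\Pr_H$ for probability in the experiment of $(a_H,b_H)$. Using (7), we obtain

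$$\sum_H\Pr\nolimits_H[H\text{ is good}]=\frac12\,\mathbb E_\omega\sum_i\sum_{H\text{ good}}p_i(a_H,b_H)\le2\,s(a^*,b^*)\le8K.$$

Some triple is therefore good with probability at most $8/K$. If its quad is free, that triple is either good or not stable. Together with (11), this gives $\theta=O(1/K)$. Q.E.D.

**Locating the anchors.** We return to the basic experiment. Let $Y=(Y_1,\dots,Y_{h+2})$ be the list of anchors. Both $T$ and $Y$ are functions of $\omega$, so (8) implies

$$I(\rho;Y\mid T)\le\log r-J.\tag{12}$$

Call $T$ *balanced* if each side has at least $n/4$ uncovered vertices of each label. By Chebyshev's inequality, this fails with probability $O(1/n)$.

The experiment that produces $(T,Y)$ is invariant under permutations of $A$ and of $B$. Given $T$, the list $Y$ is therefore a uniform ordered choice of $h+1$ distinct uncovered vertices of $A$ with label 0, and $h+1$ distinct uncovered vertices of $B$ with label 1. We have $n/4-h\ge n/5$. So for balanced $T$, the law $\nu$ of $Y$ given $T$ is at most $5^{2h+2}$ times the law in which all these vertices are drawn independently and uniformly from their sides.

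Fix a balanced $T$ and a value of $\rho$. For any vertex or pair of vertices in the role of the $j$th anchor, let $\psi_j$ be the fraction of its completions that are frozen quads. The uniform average of $\psi_j$ is $\varphi$. Hence the function

$$\Psi(Y)=\sum_{j=1}^{h+2}\log\bigl(1+t\,\psi_j(Y_j)\bigr)$$

satisfies $\mathbb E_\nu e^\Psi\le5^{2h+2}(1+t\varphi)^{h+2}$.

Let $\mu$ be the law of $Y$ given $(T,\rho)$. For balanced $T$ we use the inequality $D(\mu\|\nu)\ge\mathbb E_\mu\Psi-\log\mathbb E_\nu e^\Psi$, and for other $T$ we use $D(\mu\|\nu)\ge0$. Averaging, and applying Jensen's inequality, gives

$$I(\rho;Y\mid T)\ge\mathbb E\bigl[\Psi\cdot\mathbf 1_{T\text{ balanced}}\bigr]-(h+2)\log(1+t\,\mathbb E\varphi)-O(h).\tag{13}$$

When $T$ is balanced, at least $1/64$ of the completions of $Y_j$ are quads. By Claim 3 and Markov's inequality, more than $1/128$ of the completions are free quads only with probability $O(1/\log t)$. Thus, with probability $1-O(1/\log t)$, the trace is balanced and $\psi_j(Y_j)\ge1/128$. The first term in (13) is consequently at least

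$$(h+2)\bigl(1-O(1/\log t)\bigr)\log(t/128)=(h+2)\log t-O(h).$$

By Claim 2, $1+t\,\mathbb E\varphi=O(1+J/(h+2))$, and so

$$(h+2)\log(1+t\,\mathbb E\varphi)\le J+O(h).$$

Combining these estimates with (12) and (13) yields

$$\log r-J\ge(h+2)\log t-J-O(h).$$

The two occurrences of $J$ cancel. This proves Lemma 1, and with it Theorem 1. Q.E.D.

The lemma also applies directly to exact matchings. Let $X_{n,h}$ be the convex hull of the $h$-red matchings, with one red and one blue coordinate for each edge of $K_{n,n}$. This is the polytope studied in [10]. Fixing the ends in $A$ of the red edges leaves an assignment polytope, which has $n^2$ inequalities. The union over these choices gives an upper bound, and Lemma 1 with $r=N$ gives a lower bound.

**Corollary 1** *There is an absolute constant $c>0$ such that, for $n\ge2$ and $1\le h\le n$,*

$$\left(\frac{cn}h\right)^{h+2}\le\operatorname{xc}(X_{n,h})\le\binom nh(n^2+1).$$

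*The two bounds agree up to a factor $2^{O(h)}$. In particular, $\operatorname{xc}(X_{n,h})=\Theta(n^{h+2})$ for fixed $h$.*

## 4 The Polytope of the Complete Graph

Now let $G$ be complete, with $k\ge2$ roots and $n$ other vertices. Suppose that a polyhedron $\Lambda$ satisfies $P=Q\cap\Lambda$. The known bound for matchings does not immediately constrain $\Lambda$, since $Q$ already contains all the odd-set inequalities (4). We will find inequalities on *even* sets that $\Lambda$ must supply without the help of the large odd sets, and recover a perfect matching polytope from them.

Fixing a vertex as a leaf attached to root 1 turns $P$ and $Q$ into the corresponding polytopes of the graph without that vertex. We may therefore assume that $k=2$ and that $n$ is even.

Write $\overline V=\{u_1,v_1,u_2,v_2\}\cup W$. Let $\mathcal A$ be the affine space defined by the following conditions.

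- The edges $1u_1,1u_2,2v_1,2v_2$ have weight 1, and $x_{u_1v_1}+x_{u_2v_2}=1$.
- All other edges have weight 0, except those inside $W$ and those joining $W$ to $1,u_1,v_1,u_2$ or $v_2$.
- All inequalities (3) are tight.

Once the four root edges are fixed, $x_{u_1v_1}+x_{u_2v_2}\le1$ is valid. Hence $P\cap\mathcal A$ is a face of $P$. Each of its trees induces a perfect matching of $\overline V$ that uses exactly one of $u_1v_1$ and $u_2v_2$. Conversely, every such matching on the allowed edges extends to a tree of the face, by joining each piece inside $W$ to root 1.

On $\mathcal A$, inequality (4) is equivalent to $x(\overline\delta(S))\ge1$. Call an odd set $S\subseteq\overline V$ *large* if $5\le|S|\le n-5$. Let $\Lambda'$ be the set of points of $\Lambda\cap\mathcal A$ that satisfy (1) through (5), except possibly (4) for large sets. Only $O(n^3)$ odd sets are not large, and the spanning tree polytope has a formulation of size $O(n^3)$ [11]. Therefore

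$$\operatorname{xc}(\Lambda')\le\operatorname{xc}(\Lambda)+O(n^3).\tag{14}$$

**Lemma 2** *Let $X\subseteq W$ have even size, with $4\le|X|\le|W|-4$. Every $x\in\Lambda'$ satisfies*

$$x\bigl(\overline\delta(X\cup\{u_1,u_2\})\bigr)\ge2.\tag{15}$$

**Proof** A perfect matching leaves an even set an even number of times, and both $u_1v_1$ and $u_2v_2$ leave $X\cup\{u_1,u_2\}$. So (15) holds on $P\cap\mathcal A$. Call a tree of this face *tight* if it satisfies (15) with equality. We show that for every large $S$, some tight tree has at least two edges in $\overline\delta(S)$.

Consider the trees that use $u_1v_1$. The sets $C=X\cup\{u_2\}$ and $C'=(W\setminus X)\cup\{v_2\}$ are odd cliques of allowed edges, each with at least five vertices. Such a tree is tight exactly when its matching has one edge between $C$ and $C'$. This edge may be any edge between them other than $u_2v_2$.

If $S$ splits both cliques, choose an edge of $\overline\delta(S)$ inside each. At least three vertices remain in each clique, so the choice extends to a tight tree.

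Suppose that $S$ splits just one clique, say $C$. After complementing $S$ if necessary, it is disjoint from $C'$. Since $S$ is large, $|S\cap C|\ge3$. Choose an edge of $\overline\delta(S)$ inside $C$, and an edge from another vertex of $S\cap C$ to $C'\cap W$. These two edges again extend to a tight tree.

Finally, suppose that $S$ splits neither clique. Being large, it contains exactly one of them, and we may assume this is $C$. Then $S\cap W=X$, $u_2\in S$ and $v_2\notin S$. Repeat the argument with the trees that use $u_2v_2$. It can fail only if, in addition, $u_1\in S$ and $v_1\notin S$. But then $S=X\cup\{u_1,u_2\}$ is even, a contradiction.

The average $x^*$ of all tight trees therefore satisfies (4) strictly for every large set. Take any $x\in\Lambda'$. For small $\varepsilon>0$, the point $x^*+\varepsilon(x-x^*)$ lies in $\Lambda'$ and satisfies all of (4). It thus belongs to $Q\cap\Lambda\cap\mathcal A=P\cap\mathcal A$ and satisfies (15). Since (15) is an equality at $x^*$, it holds at $x$. Q.E.D.

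Choose distinct $w,w'\in W$, and put $W'=W\setminus\{w,w'\}$. Intersect $\Lambda'$ with the equations $x_{u_1v_1}=x_{u_2w}=x_{v_2w'}=1$, and project onto the edges inside $W'$. The image contains every perfect matching of $W'$. Its points are nonnegative and have degree 1 at each vertex.

Let $S\subseteq W'$ be odd, with $3\le|S|\le|W'|-3$. Lemma 2, applied to $X=S\cup\{w\}$, gives $x(\overline\delta(S))\ge1$. By Edmonds' theorem [6], the image is exactly the perfect matching polytope of $K_{n-6}$. Rothvoss [14] proved that this polytope has extension complexity $2^{\Omega(n)}$. With (14), we obtain our second result.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $G$ be a complete graph with at least two roots and $n$ other vertices, where $n$ is sufficiently large. Then every polyhedron $\Lambda$ with $P=Q\cap\Lambda$ has $\operatorname{xc}(\Lambda)\ge2^{cn}$.*

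With a single root, the theorem of Hall and Magnanti allows $\Lambda$ to be the whole space.

## 5 Concluding Remarks

The bounds in Theorem 1 differ by a factor $k^{O(k)}$. They determine the extension complexity up to a constant for fixed $k$. They also give $n^{(1+o(1))(k+1)}$ when $k=n^{o(1)}$, and $n^{\Theta(k)}$ when $k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. We do not know whether the upper bound can be lowered to $(Cn/k)^{k+1}$. That would require treating many skeletons in a single formulation.

The lower bounds use no complexity assumption, and they hold for formulations with arbitrary real coefficients and no symmetry. They concern exact linear formulations only. Our proof of Lemma 1 relies on nonnegative rank-one terms, and we leave open whether each additional root also costs a full factor of $n$ in semidefinite formulations.
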